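# Contextual bandits with two wrong models: Policy and loss errors multiply

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efficient contextual bandit algorithms can compete with the best action if their regressors represent the mean losses, or if they represent the optimal policy (hinge realizability). We show that when both assumptions fail, the two approximation errors multiply. For $d$-dimensional linear classes, a reduction to online regression has regret $\varepsilon_\pi\varepsilon_\ell T+\tilde O(\sqrt{KdT})$ without knowing either root-mean-square error, and the leading constant $1$ is optimal. We also find the optimal constant for other dual pairs of norms. For the pair $L_1\times L_\infty$, the product is achievable statistically, but not in polynomial time if noisy XOR is hard.

## 1 Introduction

In a contextual bandit problem, a learner sees a context, picks one of $K$ actions, and is told the loss of that action only. To compete with the best action on each of $T$ rounds, it can model either the mean losses or the optimal policy. Foster and Krishnamurthy (2018) showed that the second route can be tractable. Their algorithm Hinge-LMC runs in polynomial time and has $\sqrt{dT}$-type regret under *hinge realizability*, which says that the indicator of the best action is an affine function of a $d$-dimensional regressor. They compare this assumption with square-loss realizability and treat the two as alternatives.

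Neither assumption is likely to hold exactly, so we ask what happens when both hold approximately. Let $\varepsilon_\pi$ and $\varepsilon_\ell$ be the root-mean-square errors of the policy model and the loss model. Existing guarantees pay for one model's error in full. We show that only the product has to be paid:
$$
\mathrm{Regret}\le \varepsilon_\pi\,\varepsilon_\ell\,T+\tilde O\big(\sqrt{KdT}\big).
$$
Each model corrects the other, and the learner can do much better than it would by following either one.

The first part of the paper is statistical. We measure the errors in dual norms $L_{q'}$ and $L_q$, with $q\ge2$, and determine the best constant in front of their product. It is the norm of the centering map $Z\mapsto Z-\mathbb EZ$ on $L_q$. The algorithm behind this result enumerates pairs of models.

The second part is computational and contains the main result. For $q=2$, a new algorithm, StratCB, attains the optimal constant using only online square-loss regression. The best previous reduction for unknown misspecification is due to Foster, Gentile, Mohri and Zimmert (2020). StratCB keeps the form of their estimation term and multiplies their misspecification term by $\varepsilon_\pi\le1$. For linear classes it takes $\tilde O(Kd^2)$ time per round. We then show that the choice of norms matters: the $L_1\times L_\infty$ product, which is the one the hinge loss suggests, is computationally hard.

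### 1.1 Preliminaries

Let $\Delta$ be the simplex over $K\ge2$ actions, and let $T\ge3$. On round $t$, an adversary who knows the past chooses a context $x_t$, a distribution for $\ell_t\in[0,1]^K$ with mean $\bar\ell_t$, and a comparator $\pi_t\in\Delta$. The learner sees $x_t$, plays $a_t$, and observes $\ell_t(a_t)$. Its regret is
$$
\mathrm{Reg}(\pi)=\mathbb E\sum_{t=1}^T\big[\ell_t(a_t)-\langle\pi_t,\bar\ell_t\rangle\big].
$$
The main comparator is $\pi^\star_t$, the point mass on a minimizer of $\bar\ell_t$.

The learner has two classes of bounded functions from contexts to $\mathbb R^K$: a *policy model* $\mathcal U$ and a *loss model* $\mathcal G$. We write $|\cdot|_q$ for vector norms. For a process $v_t\in\mathbb R^K$ we write $\|v\|_q=(\mathbb E\sum_t|v_t|_q^q)^{1/q}$, with the essential supremum when $q=\infty$. Identifying $u$ with the process $u(x_t)$, set
$$
\varepsilon_\pi=\inf_{u\in\mathcal U}\frac{\|\pi-u\|_2}{\sqrt T},\qquad
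\varepsilon_\ell=\inf_{g\in\mathcal G}\frac{\|\bar\ell-g\|_2}{\sqrt T}.
$$

Foster and Krishnamurthy use regressors $f$ with $\sum_af(x)_a=0$ and the hinge loss $\psi^\gamma(s)=(1+s/\gamma)_+$. Such a regressor defines a policy model
$$
u_f=(\mathbf 1+f/\gamma)/K,
$$
whose coordinates sum to one but may be negative. Their benchmark is $\langle\ell,(u_f)_+\rangle$, their policy $\pi_{\rm hinge}(f)$ is proportional to $(u_f)_+$, and hinge realizability says that $u_f=\pi^\star$.

In the *linear setting* there are features $\phi(x,a)\in\mathbb R^d$ with $|\phi|_2\le1$, and parameters $D\ge1\ge\gamma$. The class $\mathcal G$ consists of the functions $\langle\theta,\phi(x,a)\rangle$ with $|\theta|_2\le D$. The class $\mathcal U$ consists of the $u_f$, where $f$ is a member of $\mathcal G$ centered to sum to zero.

For $q\in[2,\infty]$ and $1/q+1/q'=1$, define
$$
C_q=\sup_{V,Z}\frac{\mathrm{Cov}(V,Z)}{\|V\|_{L_{q'}}\|Z\|_{L_q}},
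$$
over nonzero bounded random variables. This is the norm of centering on $L_q$, which was computed by Franchetti (1990). We have $C_2=1$ and $C_q\le C_\infty=2$. The following lemma turns a pair of predictions into an action distribution.

**Lemma 1 (Two-model translation).** *For all $u,g\in[0,1]^K$ and $\lambda>0$, there is $p_\lambda(u,g)\in\Delta$ such that, for all $\pi\in\Delta$ and $\ell\in[0,1]^K$,*
$$
\langle p_\lambda(u,g)-\pi,\ell\rangle\le C_q\Big(\frac{\lambda^{q'}}{q'}|\pi-u|_{q'}^{q'}+\frac{\lambda^{-q}}{q}|\ell-g|_q^q\Big).
$$
*For $q=\infty$, the last term is dropped and $\ell$ is restricted to $|\ell-g|_\infty\le\lambda$.*

**Related work.** Misspecified loss models were studied by Lattimore et al. (2020) and Foster and Rakhlin (2020). With an online oracle of regret $R$, Foster et al. (2020) obtain regret
$$
O\big(\sqrt{KTR\log T}+\varepsilon\sqrt K\,T\big) \tag{1}
$$
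for unknown $\varepsilon$, where $\varepsilon^2$ is the average of $|\bar\ell_t-g(x_t)|_\infty^2$. Krishnamurthy et al. (2021) and Qin and Zhang (2026) treat offline oracles. These bounds depend on the loss model alone. Agnostic methods, from Exp4 (Auer et al., 2002) to Banihashem and Hajiaghayi (2026), compete with a policy class and so inherit its suboptimality. Wei et al. (2020) give such a method a loss predictor, which reduces the estimation term but leaves the benchmark unchanged.

Products of errors are familiar from doubly robust estimation (Robins et al., 1994; Dudík et al., 2011). There the second factor is the error in the logging probabilities. Here those probabilities are known, and the second factor is the error in representing the optimal policy.

Our algorithm borrows several ideas. Action probabilities follow inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020). Acting on forecasts whose residuals are uncorrelated with a class is the approach of Gopalan et al. (2023), made online and oracle-efficient under full information by, among others, Okoroafor et al. (2025) and Farina and Perdomo (2026). Our fixed point follows Blum and Mansour (2007), and randomizing across a sign change follows Foster (1999).

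## 2 Achievable regret bounds

Lemma 1 combines each pair $(u,g)$ into a family of policies. Running Exp4 over these policies gives the following bound.

**Theorem 2 (Product bound).** *Let $\mathcal U,\mathcal G$ be finite and $q\in[2,\infty]$. There is an algorithm such that, for every adversary and all $u\in\mathcal U$, $g\in\mathcal G$,*
$$
\mathrm{Reg}(\pi)\le C_q\|\pi-u\|_{q'}\|\bar\ell-g\|_q+\sqrt{2KT\ln\big(|\mathcal U||\mathcal G|(KT)^3\big)}+8 .
$$
*In the linear setting, the same holds with the last two terms replaced by $O(\sqrt{KdT\log(KTD/\gamma)})$.*

The constant cannot be improved, even when the two models are known.

**Proposition 3.** *For every $C<C_q$, there are singleton classes $\{u\},\{g\}$ and an adversary against which every algorithm has*
$$
\mathrm{Reg}(\pi)\ge C\|\pi-u\|_{q'}\|\bar\ell-g\|_q+\Omega(T).
$$
*Moreover, for any $0<\varepsilon_\ell\le\varepsilon_\pi\le1/\sqrt2$, there is an instance with singleton classes and these errors on which every algorithm has $\mathrm{Reg}(\pi^\star)\ge\varepsilon_\pi\varepsilon_\ell T$.*

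For finite classes, the square-root term is also necessary in general, up to logarithmic factors (Agarwal et al., 2012).

**Remark.** The errors cannot be multiplied round by round. Let $u=(1,0)$ and $g=(1,0)$, and let $\bar\ell_t$ be $(0,1)$ or $(1,0)$ according to a fair coin. One model is exact on every round, yet $\mathrm{Reg}(\pi^\star)=T/2$.

**Example 1 (Beating both models).** Let $K=2$. On an $\epsilon$ fraction of rounds, the gap between the actions is $1$, $u$ picks the wrong action, and $g$ is exact. On the other rounds the gap is $\epsilon$, $u$ is exact, and $g$ swaps the two losses. Following $u$, or acting greedily on $g$, costs about $\epsilon T$. The $L_2$ product is at most $2\epsilon^{3/2}T$.

**Example 2 (Hinge policies).** Let $\pi_t=\pi_{\rm hinge}(f(x_t))$, and let $\xi_t$ be the total negative mass of $u_f(x_t)$. Then $(u_f(x_t))_+=(1+\xi_t)\pi_t$. The hinge benchmark therefore exceeds the policy's loss by $\xi_t\langle\pi_t,\ell_t\rangle$, which is the overshoot times the size of the loss. Since $|\pi_t-u_f(x_t)|_1=2\xi_t$, Theorem 2 with $q=\infty$ charges $4\xi_t\|\bar\ell-g\|_\infty$ instead. The size of the loss is replaced by the size of a regression residual.

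## 3 Efficient algorithms

The policies of Lemma 1 are nonlinear in $(u,g)$, so Theorem 2 gives no efficient algorithm even for linear classes. This section gives one for $q=2$ and rules one out for $q=\infty$.

### 3.1 StratCB

An *online regression oracle* for a class $\mathcal H$ is a deterministic algorithm that predicts $\hat y$ on input $(x,a)$ and may then be updated with a label $y\in[-1,1]$. It has regret $R$ if, on every sequence of at most $T$ updates,
$$
\sum(\hat y-y)^2\le\inf_{v\in\mathcal H}\sum(v(x)_a-y)^2+R .
$$
We assume oracles with regret $R\ge1+\ln\ln T$ for $\mathcal G$ and for each scaled class $c\,\mathcal U$, $0<c\le1$.

Under full information, it would suffice to act greedily on forecasts $h$ of $\bar\ell$ with three properties:

1. The square error of $h$ is no larger than that of $g$.
2. The residual $h-\bar\ell$ has no positive correlation with $u$.
3. The forecasts do not underestimate the learner's own loss.

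The regret is then at most $\langle\pi,h-\bar\ell\rangle\le\langle\pi-u,h-\bar\ell\rangle$, and Cauchy–Schwarz gives the product.

With bandit feedback, regression provides these properties only in the inner product weighted by the action probabilities, and undoing small weights is expensive. We avoid this by sampling every action at a dyadic rate $2^{-j}$ and keeping separate regressions for each *level* $j$. Within a level the weights are constant.

Fix $\Gamma\ge K$, and let $J=\lceil\log_2(2\Gamma)\rceil$ and $c_j=2^j/(8\Gamma)$. Level $j\in\{0,\dots,J\}$ has an oracle $\hat g_j$ for $\mathcal G$, an oracle $\hat u_j$ for $c_j\mathcal U$, and three positive weights $w_{j,i}$. Write $[\cdot]$ for clipping to $[0,1]$. Given a forecast $h\in[0,1]$ for action $a$, level $j$ proposes one revision for each property:
$$
r_1=[\hat g_j(x_t,a)],\qquad r_2=[h-\hat u_j(x_t,a)],\qquad r_3=[h+1/\Gamma].
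$$
Define $S_{a,j}(h)=\sum_{i=1}^3w_{j,i}(h-r_i)$. The next lemma finds forecasts at which the revisions cancel on average, together with sampling rates inversely proportional to the forecast gaps.

**Lemma 4 (Sampling).** *Given the oracle predictions, $O(KJ^2)$ arithmetic operations suffice to find $b\in\mathbb R$ and, for each action $a$, a distribution $\omega_a$ on at most four pairs $(j,h)$ with $h\in[0,1]$, such that:*

- *(i) $\sum_a\mathbb E_{\omega_a}[2^{-j}]=1$;*
- *(ii) $\mathbb E_{\omega_a}[2^{-j}S_{a,j}(h)(h-y)]=0$ for every $a$ and every $y\in\mathbb R$;*
- *(iii) $2^{j-1}\le\Gamma(h-b)\le2^{j+1}$ on the support of each $\omega_a$.*

> **Algorithm 1: StratCB**
>
> Set all weights to $1$. For $t=1,\dots,T$:
>
> 1. Receive $x_t$, and compute $b_t$ and $(\omega_{t,a})_a$ from Lemma 4.
> 2. Draw $(a_t,j_t,h_t)=(a,j,h)$ with probability $2^{-j}\omega_{t,a}(j,h)$. Play $a_t$ and observe $y_t=\ell_t(a_t)$.
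> 3. For $i=1,2,3$, multiply $w_{j_t,i}$ by $\exp\big(\tfrac12(h_t-y_t)^2-\tfrac12(r_{t,i}-y_t)^2\big)$, where $r_{t,i}$ are the revisions for the drawn triple.
> 4. At input $(x_t,a_t)$, update $\hat g_{j_t}$ with label $y_t$ and $\hat u_{j_t}$ with label $h_t-y_t$.

**Theorem 5 (Main result).** *Let $\Gamma=\max\{K,\sqrt{KT/(R\ln T)}\}$. Against every adversary, StratCB satisfies*
$$
\mathrm{Reg}(\pi)\le\varepsilon_\pi\varepsilon_\ell T+O\big(\sqrt{KTR\log T}\big).
$$
*Each round uses $O(K\log(KT))$ oracle predictions and two oracle updates.*

**Corollary 6 (Linear classes).** *In the linear setting, StratCB takes $\tilde O(Kd^2)$ time per round and satisfies*
$$
\mathrm{Reg}(\pi)\le\varepsilon_\pi\varepsilon_\ell T+O\big(\sqrt{KdT}\,\log(TD/\gamma)\big).
$$
*In particular, $\mathrm{Reg}(\pi^\star)=\tilde O(\sqrt{KdT})$ if either hinge realizability or square-loss realizability holds.*

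These bounds compare with earlier ones as follows.

1. We have $\varepsilon_\ell\le\varepsilon\sqrt K$, and $\varepsilon_\pi\le1$ whenever $\mathcal U$ contains the uniform policy. Thus the trivial model $\mathcal U=\{\mathbf 1/K\}$ already recovers (1), and any better policy model shrinks its second term.
2. Hinge-LMC has regret $\tilde O((B/\gamma)\sqrt{dT})$, where $B$ bounds the regressors, and realizability forces $B/\gamma\ge K-1$. In that case Corollary 6 saves a factor $\sqrt K$ and needs no log-concave sampling. Without realizability, neither bound implies the other.
3. Suppose $K$ is fixed, $D/\gamma=\mathrm{poly}(d)$, and $d$ features give $\varepsilon_\pi=O(d^{-\alpha})$ and $\varepsilon_\ell=O(d^{-\beta})$. Tuning $d$ yields regret $\tilde O(T^{(s+1)/(2s+1)})$ with $s=\alpha+\beta$, whereas (1) gives $s=\beta$.
4. For exactly linear losses, the dependence on $K$ is not optimal. Jin (2026) obtains $\tilde O(K^{1/4}\sqrt{dT})$ in that case, with an exponential-time algorithm.

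### 3.2 Hardness of the $L_1\times L_\infty$ product

Example 2 suggests trying to attain the case $q=\infty$ with a convex surrogate. We show that no efficient method attains it, under an average-case assumption.

Let $\sigma$ be uniform in $\{\pm1\}^n$. A *noisy $k$-XOR sample* consists of $k$ distinct uniformly random indices and a label $y\in\{\pm1\}$ with conditional mean $\beta\sigma_{i_1}\cdots\sigma_{i_k}$. In a *null* sample, the label is uniform and independent of the indices.

**Assumption 1.** For every $s$, there are $k\ge2$ and $\beta\in(0,1)$ such that no polynomial-time algorithm distinguishes $n^s$ noisy $k$-XOR samples from $n^s$ null samples with advantage bounded away from zero.

Assumptions of this kind go back to Alekhnovich (2003). Known efficient algorithms need about $n^{k/2}$ samples, and Kothari et al. (2017) give corresponding sum-of-squares lower bounds.

**Theorem 7.** *Suppose Assumption 1 holds, and fix constants $C,s,c>0$. In the linear setting, no algorithm running in time $\mathrm{poly}(d,T)$ guarantees*
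$$
\mathrm{Reg}(\pi^\star)\le C\inf_{u\in\mathcal U,\,g\in\mathcal G}\|\pi^\star-u\|_1\|\bar\ell-g\|_\infty+d^sT^{1-c}.
$$
*This holds even for i.i.d. data with $K=2$, $\gamma=1$ and $D=d$.*

The proof combines a reduction from XOR, in the spirit of Daniely (2016), with the duality argument of Dachman-Soled et al. (2015).

## 4 Discussion

Hinge realizability and square-loss realizability are the two cases in which a single product of errors vanishes. In $L_2$, online regression attains that product with the optimal constant. In $L_1\times L_\infty$, the product is attainable statistically but, under Assumption 1, not efficiently.

We do not know the computational status of $2<q<\infty$, or whether the factor $\sqrt{\log T}$ in Theorem 5 is necessary. Our bounds hold in expectation and use online oracles. High-probability versions, and versions with offline oracles for i.i.d. data, remain open.

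## A The translation lemma

**Proof of Lemma 1.** Consider the game in which one player chooses $p\in\Delta$, the other chooses an admissible pair $(\pi,\ell)$, and the payoff is the left side minus the right side. Both sets are compact, and the payoff is continuous and affine in $p$. By the minimax theorem, it suffices to answer each distribution over $(\pi,\ell)$.

Choose $p=\mathbb E\pi$. Then
$$
\mathbb E\langle p-\pi,\ell\rangle=\sum_a\mathrm{Cov}(\pi_a-u_a,\;g_a-\ell_a)
\le C_q\sum_a\|\pi_a-u_a\|_{L_{q'}}\|\ell_a-g_a\|_{L_q}.
$$
For finite $q$, apply Young's inequality $xy\le(\lambda x)^{q'}/q'+(y/\lambda)^q/q$ to each term. For $q=\infty$, use $\|\ell_a-g_a\|_{L_\infty}\le\lambda$. In both cases the expected payoff is at most zero. ∎

## B Proofs from Section 2

**Proof of Theorem 2.** Clip all predictions to $[0,1]$, which can only reduce both errors. Let $N=KT$. Run Exp4 on the policies $x\mapsto p_\lambda(u(x),g(x))$, where $\lambda$ ranges over the $N^3$ multiples of $N^{-2}$ in $(0,N]$. Its expected regret to each of them is at most $\sqrt{2KT\ln(|\mathcal U||\mathcal G|N^3)}$ (Bubeck and Cesa-Bianchi, 2012, Theorem 4.2).

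Fix $u,g$, and put
$$
X=\max\{\|\pi-u\|_{q'},1/N\},\qquad Y=\max\{\|\bar\ell-g\|_q,1/N\}.
$$
Then $X\le N^{1/q'}$ and $Y\le N^{1/q}$. Hence $XY\le N$ and $XY\le\|\pi-u\|_{q'}\|\bar\ell-g\|_q+1$.

The number $\lambda_0=Y^{1/q'}X^{-1/q}$ lies in $[1/N,N]$, so the grid contains some $\lambda\in[\lambda_0,(1+1/N)\lambda_0]$. For finite $q$ we have $(\lambda_0X)^{q'}=(Y/\lambda_0)^q=XY$. For $q=\infty$ we have $\lambda\ge\lambda_0=Y$. Summing Lemma 1 over rounds, the corresponding policy has regret at most
$$
C_q(1+1/N)^{q'}XY\le C_q(XY+3)\le C_q\|\pi-u\|_{q'}\|\bar\ell-g\|_q+8 .
$$

In the linear setting, apply this to sup-norm covers of the clipped classes at scale $N^{-2}$. Their log-sizes are $O(d\log(KTD/\gamma))$, and the product changes by at most $3/N$. ∎

**Proof of Proposition 3.** Choose $V,Z$ with $\mathrm{Cov}(V,Z)>C\|V\|_{L_{q'}}\|Z\|_{L_q}$, scaled so that $|V|,|Z|\le1/4$. Use one context and i.i.d. copies $(V_t,Z_t)$. On the first two actions, set
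$$
\begin{aligned}
\pi_t&=(\tfrac12+V_t,\ \tfrac12-V_t), & u&=(\tfrac12,\tfrac12),\\
\ell_t=\bar\ell_t&=g+(-Z_t,Z_t), & g&=(\tfrac12+\mathbb EZ,\ \tfrac12-\mathbb EZ).
\end{aligned}
$$
On any other action, set $\pi_t=u=0$ and $\ell_t=g=1$.

Every learner has expected loss at least $T/2$, while the comparator has expected loss $T/2-2T\,\mathrm{Cov}(V,Z)$. The product of errors equals $2T\|V\|_{L_{q'}}\|Z\|_{L_q}$. This proves the first claim.

For the second claim, use the same construction with $V_t=\pm\frac12$ uniform and $Z_t=(\varepsilon_\ell/\varepsilon_\pi)V_t$, so that $\pi_t=\pi_t^\star$. Present this context with probability $2\varepsilon_\pi^2$. Otherwise present a second context on which both models are exact. The errors are $\varepsilon_\pi$ and $\varepsilon_\ell$, and the regret is at least $2\varepsilon_\pi^2T\cdot\varepsilon_\ell/(2\varepsilon_\pi)=\varepsilon_\pi\varepsilon_\ell T$. ∎

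## C Analysis of StratCB

### C.1 The sampling step

**Proof of Lemma 4.** The function $S_{a,j}$ is continuous, strictly increasing, and piecewise linear with $O(1)$ pieces. Since $S_{a,j}(0)\le0\le S_{a,j}(1)$, it has a unique root $h_{a,j}\in[0,1]$. Let
$$
b_{\rm lo}=-K/\Gamma,\qquad b_{\rm hi}=\min_ah_{a,0}-1/(2\Gamma).
$$
For each $b\in[b_{\rm lo},b_{\rm hi}]$ and each action $a$, we construct a *plan*: one forecast $h\in[0,1]$ and a distribution $\omega$ over levels, such that
$$
\mathbb E_\omega[2^{-j}S_{a,j}(h)]=0,\qquad 2^{j-1}\le\Gamma(h-b)\le2^j\ \text{ on the support of }\omega. \tag{2}
$$

Let $j$ be the least level with $\Gamma(h_{a,j}-b)\le2^j$. It exists because $\Gamma(1-b)\le\Gamma+K\le2^J$. There are two cases.

- If $\Gamma(h_{a,j}-b)\ge2^{j-1}$, take $h=h_{a,j}$ and the point mass at $j$. This case always applies when $j=0$, since $b\le b_{\rm hi}$.
- Otherwise $j\ge1$, and we take $h=b+2^{j-1}/\Gamma$. By the minimality of $j$, we have $h_{a,j}<h<h_{a,j-1}$. Thus $S_{a,j}(h)>0>S_{a,j-1}(h)$, and a mixture of levels $j-1$ and $j$ satisfies (2).

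Let $M(b)$ be the sum of $\mathbb E_\omega[2^{-j}]$ over the $K$ plans. At $b_{\rm lo}$, every level in use satisfies $2^j\ge\Gamma(h-b_{\rm lo})\ge K$, so $M(b_{\rm lo})\le1$. At $b_{\rm hi}$, an action minimizing $h_{a,0}$ uses level $0$ alone, so $M(b_{\rm hi})\ge1$.

Bisect the interval $J$ times, keeping $M\le1$ at the left endpoint and $M\ge1$ at the right endpoint. This requires neither continuity nor monotonicity of $M$. The initial length is at most $2$, so the final endpoints satisfy $0\le b^+-b^-\le1/\Gamma$.

Mix the plans at $b^-$ and $b^+$, with one coefficient common to all actions, so that (i) holds. Each plan has a single forecast, so (2) gives (ii) for each plan and hence for the mixture. With $b=b^-$, every pair in use satisfies $2^{j-1}\le\Gamma(h-b)\le2^j+1$, which gives (iii). Each bisection step costs $O(KJ)$ operations. ∎

### C.2 Guarantees within a level

Put $L=2\ln(3J+3)$ and $R'=R+L$.

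**Lemma 8.** *For every level $j$ and every $i\in\{1,2,3\}$,*
$$
\mathbb E\sum_{t:\,j_t=j}\big[(h_t-y_t)^2-(r_{t,i}-y_t)^2\big]\le L .
$$

**Proof.** For $y\in[0,1]$, the map $r\mapsto e^{-(r-y)^2/2}$ is concave on $[0,1]$. Bounding it by its tangent at $h$ gives
$$
\exp\big(\tfrac12(h-y)^2-\tfrac12(r-y)^2\big)\le1+(h-r)(h-y).
$$
So on round $t$ the sum of all weights grows by at most $S_{a_t,j_t}(h_t)(h_t-y_t)$. Conditionally on the past, $x_t$ and $\ell_t$, this quantity has mean zero by Lemma 4(ii). The final weights therefore have expected sum at most $3J+3$. The sum in the lemma is twice the logarithm of the final $w_{j,i}$, and Jensen's inequality completes the proof. ∎

Consider quantities $v_t(a,h)$ that are determined before the draw on round $t$. Define
$$
\langle v,v'\rangle_{(j)}=\mathbb E\sum_{t,a,h}\omega_{t,a}(j,h)\,v_t(a,h)\,v'_t(a,h)
=2^j\,\mathbb E\sum_{t:\,j_t=j}v_t(a_t,h_t)\,v'_t(a_t,h_t),
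$$
and let $\|\cdot\|_{(j)}$ be the associated seminorm. Each $\omega_{t,a}$ is a probability distribution, so for $v$ that does not depend on $h$,
$$
\sum_j\|v\|_{(j)}^2=\|v\|_2^2. \tag{3}
$$

Fix $u\in\mathcal U$ and $g\in\mathcal G$, and let $\zeta_t(a,h)=h-\bar\ell_t(a)$ be the forecast error.

**Lemma 9.** *For every level $j$,*
$$
\langle\pi,\zeta\rangle_{(j)}\le\|\pi-u\|_{(j)}\|\bar\ell-g\|_{(j)}+\frac{2^{j-1}}{\Gamma}\|\pi\|_{(j)}^2+5\Gamma R'.
$$

**Proof.** Clipping cannot increase the distance to $y_t$. Lemma 8 with $i=1,2$ and the two oracle guarantees therefore give
$$
\begin{aligned}
\mathbb E\sum_{t:\,j_t=j}\big[(h_t-y_t)^2-(g(x_t)_{a_t}-y_t)^2\big]&\le R',\\
\mathbb E\sum_{t:\,j_t=j}\big[(h_t-y_t)^2-(h_t-y_t-c_ju(x_t)_{a_t})^2\big]&\le R'.
\end{aligned}
$$
Both summands are affine in $y_t$, so we may replace $y_t$ by its conditional mean $\bar\ell_t(a_t)$. Multiplying by $2^j$ and rearranging yields
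$$
\|\zeta\|_{(j)}\le\|\bar\ell-g\|_{(j)}+\sqrt{2^jR'},\qquad
\langle u,\zeta\rangle_{(j)}\le\frac{c_j}2\|u\|_{(j)}^2+4\Gamma R'. \tag{4}
$$

Let $v=u$ if $\|\pi-u\|_{(j)}\le\|\pi\|_{(j)}$, and let $v=0$ otherwise. In both cases, the second inequality in (4) holds for $v$, and
$$
\|v\|_{(j)}\le2\|\pi\|_{(j)},\qquad \|\pi-v\|_{(j)}=\min\{\|\pi-u\|_{(j)},\|\pi\|_{(j)}\}.
$$
Write $\pi=v+(\pi-v)$ and apply Cauchy–Schwarz to the second part:
$$
\langle\pi,\zeta\rangle_{(j)}\le2c_j\|\pi\|_{(j)}^2+4\Gamma R'+\|\pi-u\|_{(j)}\|\bar\ell-g\|_{(j)}+\|\pi\|_{(j)}\sqrt{2^jR'} .
$$
The last term is at most $\frac{2^j}{4\Gamma}\|\pi\|_{(j)}^2+\Gamma R'$. Since $2c_j=\frac{2^j}{4\Gamma}$, the lemma follows. ∎

### C.3 From levels to regret

**Proof of Theorem 5.** We compare both the learner's loss and the comparator's loss with $\sum_tb_t$.

*The learner.* Summing Lemma 8 with $i=3$ over the levels gives
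$$
\frac2\Gamma\,\mathbb E\sum_t(y_t-h_t)-\frac T{\Gamma^2}\le(J+1)L .
$$
By Lemma 4(iii), the conditional mean of $h_t-b_t$ is $\sum_a\mathbb E_{\omega_{t,a}}[2^{-j}(h-b_t)]\le2K/\Gamma$. Hence
$$
\mathbb E\sum_t(y_t-b_t)\le\frac{3KT}\Gamma+(J+1)\Gamma L. \tag{5}
$$

*The comparator.* By Lemma 4(iii) and $\pi_t(a)\ge\pi_t(a)^2$,
$$
\mathbb E\sum_t\big(b_t-\langle\pi_t,\bar\ell_t\rangle\big)
=\sum_j\langle\pi,\ \zeta-(h-b)\rangle_{(j)}
\le\sum_j\Big(\langle\pi,\zeta\rangle_{(j)}-\frac{2^{j-1}}\Gamma\|\pi\|^2_{(j)}\Big).
$$
Apply Lemma 9, then Cauchy–Schwarz over the levels and (3). The right side is at most
$$
\|\pi-u\|_2\|\bar\ell-g\|_2+5(J+1)\Gamma R'.
$$
Adding (5) and taking infima over $u$ and $g$, we obtain
$$
\mathrm{Reg}(\pi)\le\varepsilon_\pi\varepsilon_\ell T+\frac{3KT}\Gamma+6(J+1)\Gamma(R+L).
$$
If $T<KR\ln T$, the claimed bound exceeds $T$ and is trivial. Otherwise $\Gamma=\sqrt{KT/(R\ln T)}\le T$, so $J=O(\log T)$ and $L=O(R)$. The theorem follows. ∎

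**Proof of Corollary 6.** Suppose the features have dimension $d$, the labels lie in $[-1,1]$, and the product of the feature and parameter norms is at most $A$. Then the Vovk–Azoury–Warmuth forecaster has regret at most $1+d\ln(1+TA^2/d)$ (Cesa-Bianchi and Lugosi, 2006, Theorem 11.8, after rescaling). It takes $O(d^2)$ time per prediction or update.

This applies to $\mathcal G$ with $A=D$. It applies to $c\,\mathcal U$ with the centered features and a constant coordinate, where $A=O(D/\gamma)$. So we may take $R=O(d\log(TD/\gamma))$ in Theorem 5. ∎

## D Proof of Theorem 7

Suppose such an algorithm exists, and assume $C\ge1$ without loss of generality. Set $d=n^3+2$ and $T=\lceil(nd^s)^{1/c}\rceil$. Take $k,\beta$ from Assumption 1 for a sample budget of $n^3T$. This is possible because the exponent of the budget depends only on $s$ and $c$.

**A cubic that is close to a sum of long parities.** Let $r=k^2$. Choose a constant $m$ large enough that
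$$
\delta:=4e^rm^{-3/2}\le\frac1{8Cm}.
$$
On the uniform cube $\{\pm1\}^m$, let $F(z)=(\frac1m\sum_jz_j)^3$, so that $\mathbb EF^2\le15/m^3$.

Every polynomial $P$ of degree at most $r$ satisfies $\|P\|_{L_2}\le e^r\|P\|_{L_1}$ (O'Donnell, 2014, Theorem 9.22). Hence $|\mathbb E[FP]|\le\delta\|P\|_{L_1}$ for all such $P$. By Hahn–Banach, some function bounded by $\delta$ has the same Fourier coefficients as $F$ up to order $r$. Subtracting it from $F$ gives
$$
H(z)=\sum_{|S|>r}\hat H(S)\prod_{j\in S}z_j,\qquad \max_z|H(z)-F(z)|\le\delta .
$$

**Generating labels.** A context consists of $m$ distinct uniform indices $i_j\in[n-1]$ and independent uniform signs $\epsilon_j$. Put $z_j=\epsilon_j\sigma_{i_j}$. Then $z$ is uniform on the cube for every $\sigma$.

Suppose $\sigma_n=1$. Keeping the XOR samples whose last index is $n$ gives $(k-1)$-XOR samples, at an expected cost of $n$ samples each. Any set $S\subseteq[m]$ with $|S|>k^2$ can be split into blocks of sizes $k$ and $k-1$. Let $k_S$ be the number of blocks.

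Fill each block with the indices of a fresh sample of that size, and fill the other positions uniformly. Repeat until all $m$ indices are distinct and differ from $n$, and then draw the signs. The resulting context has the required law, whatever $S$ is. Let $y_S$ be the product of the sample labels and $\prod_{j\in S}\epsilon_j$. Its conditional mean is $\beta^{k_S}\prod_{j\in S}z_j$.

Fix a sufficiently small constant $\kappa\in(0,1]$. With probability $\kappa|\hat H(S)|\beta^{-k_S}$, use the set $S$ and output $y=\mathrm{sign}(\hat H(S))\,y_S$. With the remaining probability, output a fresh context and a uniform label. Given $\sigma$ and the context, $y$ has mean $\kappa H(z)$. If the input samples are null, $y$ is uniform and independent of the context.

**The bandit instance.** Let $\mathbf e_i$ be the standard basis of $\mathbb R^n$, and put $v=\frac1m\sum_j\epsilon_j\mathbf e_{i_j}$. Define
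$$
\begin{aligned}
\phi(x,1)&=(1,0,0), & \ell(1)&=\ell_0:=\tfrac12-\tfrac\kappa2\big(1-\tfrac1m\big),\\
\phi(x,2)&=(0,1,v^{\otimes3})/\sqrt2, & \ell(2)&=(1-y)/2 .
\end{aligned}
$$
Since $F(z)=\langle\sigma^{\otimes3},v^{\otimes3}\rangle$, the function $g=(\ell_0,\ \frac12-\frac\kappa2F)$ belongs to $\mathcal G$. It satisfies $\|\bar\ell-g\|_\infty\le\kappa\delta/2$.

We have $H(\mathbf 1)\ge1-\delta$, and $H(z)\le1-2/m+\delta$ for every other $z$. So action 2 is optimal exactly when $z=\mathbf 1$. This event has probability $\rho=2^{-m}$, and on it action 2 is better by at least $\kappa/(4m)$. The parameter $\theta=(2,0,0)$ gives $u=(1,0)\in\mathcal U$, for which $\|\pi^\star-u\|_1=2\rho T$.

The assumed guarantee now bounds the algorithm's expected average loss by
$$
\ell_0-\frac{\rho\kappa}{4m}+C\rho\kappa\delta+\frac1n\ \le\ \ell_0-\tau,\qquad\tau=\frac{\rho\kappa}{16m},
$$
for large $n$. On null samples, action 2 has mean loss $1/2\ge\ell_0$, so the expected average loss is at least $\ell_0$.

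**The distinguisher.** Run the algorithm $n$ times on fresh samples, and accept if its overall average loss is below $\ell_0-\tau/2$. Given $\sigma$, the runs are independent. By Hoeffding's inequality, null samples are accepted with probability $o(1)$. XOR samples are accepted with probability at least $1/2-o(1)$, since $\sigma_n=1$ with probability $1/2$.

The expected number of samples used is $O(n^2T)$. By Markov's inequality, stopping at the budget $n^3T$ changes these probabilities by $o(1)$. This contradicts Assumption 1. ∎
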